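# Can Gated Convolutions Approximate Smooth Functions by Squaring Alone?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated convolutional models can approximate every smooth sequence-to-sequence map. The known proof of the quantitative form of this statement (Anonymous, 2024, Theorem 4.4) imports two substantial results: a multivariate Jackson inequality and a simulation theorem for arithmetic circuits. We give a short, self-contained proof that needs neither. Our model is a convolution, a channel sum, repeated squaring, and a second convolution. Squaring makes high degree cheap, so Bernstein's elementary estimate is enough to control the error. For fixed input size, the depth is logarithmic and the parameter count is polynomial in $1/\epsilon$, where the earlier bounds were polynomial and exponential respectively. The original statement leaves implicit how its constants depend on the input size. We prove it for all $\epsilon$ at each fixed input size, and uniformly in the input size once $\epsilon$ is below an explicit threshold. We also show that a threshold of this order is necessary.

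## 1. Introduction

Sequence models are increasingly asked to compute real-valued functions accurately, which raises the question of how large they must be. The main theorem of Anonymous (2024) addresses this for BaseConv, the gated convolution of Arora et al. (2023). It says that a map on $[-1,1]^{N\times D}$ with $k$-th derivatives bounded by $L$ can be $\epsilon$-approximated using

$$
O(d\log(ND))\ \text{layers and}\ O\big((ND)^d\big)\ \text{parameters},\qquad d=O_k\Big(\sqrt[k]{NDL/\epsilon}\Big). \tag{1}
$$

That proof takes a polynomial from the multivariate Jackson inequality (Pleśniak, 2009), builds a circuit for its monomials, and converts the circuit into a model by Theorem H.21 of Arora et al. (2023). Most of the work lies in the two cited results. In this work, we prove the theorem from Lagrange interpolation, Rolle's theorem and the variance of an average.

**Replacing circuits with squaring.** Every polynomial is a linear combination of powers of affine forms. We store the forms in one convolutional filter and the coefficients in another, and compute the powers by squaring. All the weights are explicit.

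**Replacing Jackson with Bernstein.** Our depth is logarithmic in the degree, so we have no need for the optimal degree. Any degree polynomial in $ND$ and $L/\epsilon$ will do, and a corrected Bernstein polynomial provides one.

**Tracking the dimension.** Read as a claim for all $\epsilon$ with constants independent of $ND$, the parameter bound in (1) is false. We prove it with such constants when $\sqrt[k]{NDL/\epsilon}$ is at least of order $ND$, and show that this threshold cannot be lowered. The lower bound plays no part in the proof of the main theorem.

## 2. Background

We use the model and the function class of Anonymous (2024, Definitions F.13, F.20, F.28 and F.37). Appendix A describes earlier work and the origin of each idea we borrow.

### 2.1. Gated convolutional models

A BaseConv layer maps $\mathbf u\in\mathbb R^{N'\times D'}$ to

$$
(\mathbf u\mathbf W+\mathbf B_1)\odot(\mathbf H*\mathbf u+\mathbf B_2),
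\qquad
(\mathbf H*\mathbf u)[p,j]=\sum_{i=0}^{p}\mathbf H[p-i,j]\,\mathbf u[i,j].
$$

Its parameters are the entries of $\mathbf W\in\mathbb R^{D'\times D'}$ and of $\mathbf B_1,\mathbf B_2,\mathbf H\in\mathbb R^{N'\times D'}$. Matrix indices start at $0$, and $\odot$ is the entrywise product.

An $(N,\ell,D,N',D')$-BaseConv consists of a linear projection $\mathbb R^{N\times D}\to\mathbb R^{N'\times D'}$, then $\ell$ layers, then a linear projection back. In our construction the first projection only appends zero rows, and the second only reads the last $N$ rows.

### 2.2. Smooth functions

A map $f:[-1,1]^{N\times D}\to\mathbb R^{N\times D}$ is *$(k,L)$-smooth* if each output entry is $k$ times differentiable in each input variable $x_j$, and its pure derivatives $\partial^k/\partial x_j^k$ are at most $L$ in absolute value. No bound is assumed on $f$, its lower derivatives, or its mixed derivatives.

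We write $\|\cdot\|$ for the supremum over all inputs and output entries. A model $T$ *$\epsilon$-approximates* $f$ if $\|f-T\|\le\epsilon$. Throughout, $k\ge1$, $L,\epsilon>0$, and

$$
n=ND,\qquad t=\sqrt[k]{nL/\epsilon}.
$$

We assume $n\ge2$, since (1) allows no layers when $n=1$.

## 3. Gated convolutions can approximate smooth functions by squaring

We state our two ingredients and then the main theorem. Appendix B proves all three in full.

### 3.1. Weight construction: BaseConv can implement polynomials in logarithmic depth

**Theorem 3.1.** *Let $q=2^r$ with $r\ge0$ an integer, and let $P:\mathbb R^{N\times D}\to\mathbb R^{N\times D}$ be a polynomial map of total degree at most $q$. Then an $(N,r+3,D,N',D)$-BaseConv with $N'=N\big((q+1)^n+1\big)$ computes $P$ exactly.*

Two layers evaluate a fixed list of affine forms. The next $r$ layers square them, and the last layer takes linear combinations. Only the last filter depends on $P$.

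### 3.2. Approximating smooth functions using Bernstein polynomials

**Theorem 3.2.** *For each $k$ there is a constant $A\ge1$ such that every $(k,L)$-smooth $f$ satisfies $\|f-P\|\le\epsilon$ for some polynomial map $P$ whose degree in each variable is at most*

$$
m=\big\lceil An(1+3L/\epsilon)\big\rceil^2 .
$$

Bernstein's estimate requires a bound on the first derivative. In one variable, we obtain it by subtracting an interpolant at $k$ points. The resulting approximation operator has norm at most $1+1/n$, so applying it in all $n$ variables amplifies errors by a factor of at most $e$.

### 3.3. The main theorem

**Theorem 3.3.** *For every $\epsilon>0$, every $(k,L)$-smooth $f$ is $\epsilon$-approximated by a BaseConv model with $D'=D$ that has*

$$
O_k\big(\log(n+t)\big)\ \text{layers and}\ (n+t)^{O_k(n)}\ \text{parameters in total}. \tag{2}
$$

*In particular, the model has $O(d\log n)$ layers and $O(n^d)$ parameters in both of the following senses.*

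- *(a) For each fixed $n$ and $k$, this holds for all $\epsilon$ with $d=\lceil t\rceil$.*
- *(b) With all constants independent of $n$, it holds for all $\epsilon$ with $d=O_k(n+t)$. Hence it holds with $d=O_k(t)$ whenever $t=\Omega(n)$.*

The depth bound in (1) needs no qualification beyond rounding $t$ up, since $\log(n+t)=O(\lceil t\rceil\log n)$.

## 4. Identifying the dependence on the dimension

The condition $t=\Omega(n)$ in Theorem 3.3(b) is forced by a counting argument, which we give in Appendix C.

**Proposition 4.1.** *There are an absolute constant $c>0$ and constants $t_k\ge2$ with the following property. If $t\ge t_k$, there is a $(k,L)$-smooth $f$ such that every $(N,\ell,D,N',D')$-BaseConv that $\epsilon$-approximates $f$ has*

$$
\max(n,\ell,N',D')\ge c\,t^{n/32}.
$$

A model with $O(n^d)$ parameters therefore needs $d=\Omega(n\log t/\log n)$ as $n\to\infty$. This is incompatible with $d=O_k(t)$ throughout the range $t_k\le t=o(n)$. For example, at $t=t_k$ the dimension-free reading of (1) promises polynomially many parameters in $n$, while exponentially many are needed.

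The earlier proof meets the same obstruction. The Jackson inequality as quoted there (Anonymous, 2024, Theorem F.10) bounds the error at *total* degree $d$ by pure derivatives alone. This fails for $d<n$: the monomial $x_1\cdots x_n$ has total degree $n$, yet all its pure derivatives of order at least two vanish.

## 5. Conclusion

Two convolutions, a channel sum and repeated squaring suffice for BaseConv to approximate smooth functions, and the argument requires only elementary approximation theory. Like the original theorem, ours concerns exact real arithmetic. The construction has large intermediate values, and we make no claim about its floating-point stability or its learnability.

## References

Anonymous. Can Transformers solve least squares to high precision? Submitted to the 1st In-context Learning Workshop at ICML, 2024.

Arora, S., Eyuboglu, S., Timalsina, A., Johnson, I., Poli, M., Zou, J., Rudra, A., and Ré, C. Zoology: Measuring and improving recall in efficient language models. arXiv:2312.04927, 2023.

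Bernstein, S. Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Comm. Soc. Math. Kharkov*, 13:1–2, 1912.

Gilbert, E. N. A comparison of signalling alphabets. *Bell System Technical Journal*, 31:504–522, 1952.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

Gonska, H. H. and Cao, J.-D. Approximation by Boolean sums of positive linear operators VI: Monotone approximation and global smoothness preservation. *Rev. Anal. Numér. Théor. Approx.*, 28(1):37–61, 1999.

He, J., Mao, T., and Xu, J. Expressivity and approximation properties of deep neural networks with ReLU$^k$ activation. arXiv:2312.16483, 2023.

Li, B., Tang, S., and Yu, H. Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. arXiv:1903.05858, 2019.

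Liu, J., Grogan, J., Dugan, O., Rao, A., Arora, S., Rudra, A., and Ré, C. Towards learning high-precision least squares algorithms with sequence models. *ICLR*, 2025. arXiv:2503.12295.

Mao, T., Shi, Z., and Zhou, D.-X. Theory of deep convolutional neural networks III: Approximating radial functions. arXiv:2107.00896, 2021.

Pleśniak, W. Multivariate Jackson inequality. *J. Comput. Appl. Math.*, 233(3):815–820, 2009.

Rolnick, D. and Tegmark, M. The power of deeper networks for expressing natural functions. arXiv:1705.05502, 2017.

Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

Zhou, D.-X. Universality of deep convolutional neural networks. *Appl. Comput. Harmon. Anal.*, 48(2):787–794, 2020. arXiv:1805.10769.

## A. Extended background

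**Gated convolutions.** BaseConv and its simulation of arithmetic circuits are due to Arora et al. (2023). The statement we reprove is Theorem 4.4, or formally Proposition F.41, of Anonymous (2024). Liu et al. (2025) also give univariate and multivariate approximation theorems for BaseConv by implementing polynomials.

**Powers of affine forms.** It is classical that such powers span the polynomials. He et al. (2023, Lemma 1) give a version on an integer grid, close to our Lemma B.1. Stacking reversed direction vectors into one filter is an idea of Zhou (2020). The closest construction to Theorem 3.1 is that of Mao et al. (2021), who combine this filter with powers of linear forms and approximate the powers by ReLU layers. Repeated squaring in networks appears in Rolnick & Tegmark (2017) and Li et al. (2019).

**Polynomial approximation.** The probabilistic estimate in Appendix B.2 goes back to Bernstein (1912). Our operator is a *Boolean sum* of a positive operator and an interpolation operator. This is a known device, studied for linear interpolation by Gonska & Cao (1999) and in the earlier papers of their series. The telescoping identity for tensor products is standard. Our contribution is to combine these elementary tools into a proof of the BaseConv theorem that avoids both Jackson's inequality and circuit simulation.

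**Lower bounds.** Appendix C follows the sign-counting method of Warren (1968), as used by Goldberg & Jerrum (1995) and, through VC dimension, by Yarotsky (2017). The separated set there is the greedy code of Gilbert (1952).

## B. Missing details from Section 3

### B.1. BaseConv and polynomials

Let $M=(q+1)^n$, and list the matrices in $\{0,\dots,q\}^{N\times D}$ as $\mathbf a_0,\dots,\mathbf a_{M-1}$. Define

$$
z_s(\mathbf x)=\big(1+\langle\mathbf a_s,\mathbf x\rangle\big)^q,
\qquad
\langle\mathbf a,\mathbf x\rangle=\sum_{i,j}\mathbf a[i,j]\,\mathbf x[i,j].
$$

**Lemma B.1.** *Every polynomial in $\mathbf x$ of total degree at most $q$ is a linear combination of $z_0,\dots,z_{M-1}$.*

*Proof.* The expression $(1+\langle\mathbf a,\mathbf x\rangle)^q$ has degree at most $q$ in each entry of $\mathbf a$. Lagrange interpolation at $0,\dots,q$ in each entry gives

$$
\big(1+\langle\mathbf a,\mathbf x\rangle\big)^q=\sum_s\Lambda_s(\mathbf a)\,z_s(\mathbf x),
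$$

where the polynomials $\Lambda_s$ do not depend on $\mathbf x$. For a multi-index $\alpha$ with $|\alpha|\le q$, compare the coefficients of $\mathbf a^\alpha$. The left side gives a positive multiple of $\mathbf x^\alpha$, and the right side gives a linear combination of the $z_s$. ∎

*Proof of Theorem 3.1.* By Lemma B.1, $P(\mathbf x)=\sum_s z_s(\mathbf x)\,\mathbf c_s$ for some matrices $\mathbf c_s\in\mathbb R^{N\times D}$. Pad $\mathbf x$ with zero rows to length $N'=(M+1)N$. We will compute $z_s$ in row $p_s=sN+N-1$.

Define two filters, for $0\le s<M$, $0\le i<N$ and $0\le j<D$, by

$$
\mathbf H_{\rm in}[p_s-i,\,j]=\mathbf a_s[i,j],
\qquad
\mathbf H_{\rm out}[MN+i-p_s,\,j]=\mathbf c_s[i,j],
$$

with all other entries zero. These row indices lie in $[0,MN]$. Since the $p_s$ are spaced $N$ apart, no entry is assigned twice.

Let $\mathbf G$ have ones in the rows $p_s$, and let $\mathbf E$ have ones in row $0$, both with zeros elsewhere. Write $\mathbf 1$ for an all-ones matrix. The layers are:

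| Layer | $\mathbf W$ | $\mathbf B_1$ | $\mathbf H$ | $\mathbf B_2$ | Output on $\mathbf u$ |
|---|---|---|---|---|---|
| $1$ | $\mathbf 0$ | $\mathbf G$ | $\mathbf H_{\rm in}$ | $\mathbf 0$ | $\mathbf G\odot(\mathbf H_{\rm in}*\mathbf u)$ |
| $2$ | $\mathbf 1$ | $\mathbf 1$ | $\mathbf 0$ | $\mathbf G$ | $(\mathbf u\mathbf 1+\mathbf 1)\odot\mathbf G$ |
| $3,\dots,r+2$ | $\mathbf I$ | $\mathbf 0$ | $\mathbf E$ | $\mathbf 0$ | $\mathbf u\odot\mathbf u$ |
| $r+3$ | $\mathbf 0$ | $\mathbf 1$ | $\mathbf H_{\rm out}$ | $\mathbf 0$ | $\mathbf H_{\rm out}*\mathbf u$ |

After layer 1, entry $[p_s,j]$ equals $\sum_i\mathbf a_s[i,j]\,\mathbf x[i,j]$. After layer 2, every entry of row $p_s$ equals $1+\langle\mathbf a_s,\mathbf x\rangle$, and all other rows are zero. The $r$ squarings turn the entries of row $p_s$ into $z_s(\mathbf x)$. After the last layer, entry $[MN+i,j]$ equals

$$
\sum_s\mathbf H_{\rm out}[MN+i-p_s,\,j]\,z_s(\mathbf x)=\sum_s\mathbf c_s[i,j]\,z_s(\mathbf x)=P(\mathbf x)[i,j].
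$$

So the last $N$ rows are $P(\mathbf x)$. ∎

*Remark B.2.* Anonymous (2024, Assumption F.22) restricts $\mathbf W$ to corners of products of butterfly matrices. Our choices $\mathbf 0$, $\mathbf I$ and $\mathbf 1$ qualify. Each is the upper-left corner of a Kronecker power of a $2\times2$ matrix, and such a power is a butterfly matrix.

### B.2. Multivariate function approximation

*Proof of Theorem 3.2.* We first work with functions $g:[-1,1]\to\mathbb R$. Fix $k$ distinct points $\xi_1,\dots,\xi_k\in[-1,1]$. Let $\Pi g=\sum_i g(\xi_i)\lambda_i$ be the Lagrange interpolant, which has degree less than $k$. Set

$$
A=\max\Big(2^{k-1},\ \sum_i\|\lambda_i'\|\Big),
$$

and take $m$ as in the statement. Note that $m\ge k$.

Define $Bg(y)=\mathbb E\,g(Y)$, where $Y$ is the average of $m$ independent $\pm1$ variables, each equal to $1$ with probability $(1+y)/2$. Then $Bg$ is a polynomial of degree at most $m$. Since $Y$ has mean $y$ and variance at most $1/m$, we have $\mathbb E|Y-y|\le1/\sqrt m$. Hence

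$$
\|Bg\|\le\|g\|,\qquad\text{and}\qquad \|g-Bg\|\le\|g'\|/\sqrt m\ \text{ for differentiable } g. \tag{3}
$$

Our approximation operator is

$$
Ug=\Pi g+B(g-\Pi g).
$$

*Norm.* Write $Ug=Bg+(\Pi g-B\Pi g)$. Since $\|(\Pi g)'\|\le A\|g\|$, (3) gives

$$
\|Ug\|\le\big(1+A/\sqrt m\big)\|g\|\le(1+1/n)\|g\|. \tag{4}
$$

*Error.* Suppose $\|g^{(k)}\|\le L$, and put $h=g-\Pi g$. Then $h^{(k)}=g^{(k)}$, and $h$ has $k$ distinct zeros. By Rolle's theorem, $h^{(i)}$ has a zero for each $i<k$, so $\|h^{(i)}\|\le2\|h^{(i+1)}\|$ by the mean value theorem. Thus $\|h'\|\le2^{k-1}L\le AL$, and (3) gives

$$
\|g-Ug\|=\|h-Bh\|\le AL/\sqrt m\le\epsilon/(3n). \tag{5}
$$

*All variables.* We treat each output entry separately, so assume that $f$ is a scalar function of $x_1,\dots,x_n$. Let $U_j$ apply $U$ in the variable $x_j$, and put $P=U_1\cdots U_nf$. The function $Ug$ is a finite sum of point values of $g$ times fixed polynomials of degree at most $m$. So $P$ is a polynomial of degree at most $m$ in each variable. Finally,

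$$
f-P=\sum_{j=1}^nU_1\cdots U_{j-1}\,(f-U_jf).
$$

Applying (4) and (5) along lines parallel to the axes yields

$$
\|f-P\|\le n\,(1+1/n)^n\,\frac{\epsilon}{3n}\le\epsilon. \qquad ∎
$$

### B.3. Counting layers and parameters

*Proof of Theorem 3.3.* Take $P$ from Theorem 3.2. Its total degree is at most $nm$, so we may apply Theorem 3.1 with $nm\le q=2^r<2nm$.

We have $n(1+3L/\epsilon)=n+3t^k$ and $n+t\ge2$, so $q+1\le(n+t)^{O_k(1)}$. The depth is therefore $r+3=O_k(\log(n+t))$. Since $N'D=n\big((q+1)^n+1\big)$, the number of parameters is

$$
(r+3)\big(3N'D+D^2\big)\le(n+t)^{O_k(n)}.
$$

Counting the $2nN'D$ entries of the two projections does not change this bound. This proves (2).

For (a), fix $n$ and $k$. The depth is $O(\lceil t\rceil)$. The parameter count is bounded by a polynomial in $t$, so it is $O(2^t)$ and hence $O(n^{\lceil t\rceil})$.

For (b), we have

$$
(n+t)^n=n^n(1+t/n)^n\le n^ne^t\le n^{n+2t}.
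$$

So the parameter count is at most $n^{O_k(n+t)}$, and the depth is $O_k(n+t)$. ∎

## C. Missing details from Section 4

This appendix uses one published result.

**Theorem C.1** (Warren, 1968)**.** *If $S\ge V$, then $S$ real polynomials of degree at most $\Delta$ in $V$ variables realize at most $(4e\Delta S/V)^V$ sign patterns in $\{-1,1\}^S$.*

*Proof of Proposition 4.1.* We construct smooth functions with arbitrary signs on a large set, and then count the sign patterns that small models can produce.

*A separated set.* Let $s\ge16$ be an integer. Choose a maximal set $Z\subseteq\{0,\frac1s,\dots,\frac{s-1}s\}^n$ in which any two points differ in at least $n/2$ coordinates. Each point excludes at most $2^ns^{n/2}$ grid points, so

$$
S:=|Z|\ge(\sqrt s/2)^n\ge s^{n/4}.
$$

*Smooth functions with prescribed signs.* Fix a $C^\infty$ function $\rho:\mathbb R\to[0,1]$ with $\rho(0)=0$ and $\rho(y)=1$ for $|y|\ge1/2$. For $z\in Z$, set

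$$
R_z(x)=\frac1n\sum_{j=1}^n\rho\big(s(x_j-z_j)\big),\qquad \varphi_z=1-\rho(3R_z).
$$

Then $\varphi_z(z)=1$, and $\varphi_z$ is supported in the closed set $\{R_z\le1/6\}$. For $z\ne z'$, each coordinate where they differ contributes at least $1/n$ to $R_z+R_{z'}$. So $R_z+R_{z'}\ge1/2$ everywhere, and the supports are disjoint.

For $1\le i\le k$ we have $\|\partial_j^iR_z\|=O_k(s^i/n)$. The chain rule then gives $\|\partial_j^k\varphi_z\|\le Ks^k/n$, where $K$ depends only on $k$. Take $s=\lfloor t/(2K)^{1/k}\rfloor$, and choose $t_k$ so that $t\ge t_k$ implies $s\ge\max(16,\sqrt t)$. Then $S\ge t^{n/8}$.

For $\sigma\in\{-1,1\}^Z$, let every output entry of $f_\sigma$ equal $2\epsilon\sum_z\sigma_z\varphi_z$. This map is $(k,L)$-smooth, because $2\epsilon Ks^k/n\le\epsilon t^k/n=L$. The first output entry of any $\epsilon$-approximation to $f_\sigma$ has sign $\sigma_z$ at each $z\in Z$.

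*Counting models.* Let $Q$ be the least integer such that every $f_\sigma$ is $\epsilon$-approximated by a model with $n,\ell,N',D'\le Q$. There are at most $2Q^3$ shapes $(\ell,N',D')$. Each has at most $V=6Q^3$ weights, even with dense matrices $\mathbf W$ and dense projections.

At a fixed input, every intermediate value is a polynomial in the weights. A layer raises the degree from $\delta$ to at most $2\delta+2$, so the outputs have degree at most $2^{Q+2}$. If $S\ge V$, Theorem C.1 gives

$$
2^S\le2Q^3\big(4e\,2^{Q+2}S/V\big)^V.
$$

Taking logarithms, $S/V\le Q+\log_2(S/V)+O(1)$. Hence $S=O(QV)=O(Q^4)$, and this also holds when $S<V$. Therefore $Q\ge cS^{1/4}\ge c\,t^{n/32}$. By minimality of $Q$, some $f_\sigma$ requires $\max(n,\ell,N',D')\ge Q$. ∎
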